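# Bayes Complexity of Deep Networks vs Circuit Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting Bayes complexity of a function is the exponent at which the prior probability of approximating it vanishes. It is twice the learning coefficient of singular learning theory. We show that for deep fully connected networks of arbitrarily large width it has the following properties.

(i) It is polynomially equivalent to the size of the smallest circuit for the function. This holds for every target if the activation is leaky, and for every target without a plateau if the activation is ReLU.

(ii) For a periodic function of fixed shape, with $\ell$ periods and no plateau, it equals $\ell^{1/(L-1)}$ up to logarithmic factors in wide ReLU networks with $L\ge2$ hidden layers. This gives a strict depth hierarchy for Bayesian learning.

(iii) The exception for plateaus is necessary. There are ReLU targets in dimension $d$ with complexity $O(d^2)$ that need $2^{\Omega(d)}$ gates.

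The lower bounds assume no genericity and hold locally at every parameter, however singular.

## 1 Introduction

A popular explanation for the generalization of neural networks is that simple functions occupy more of the parameter space than complicated ones, see Valle-Pérez et al. (2019), Mingard et al. (2023) and Buzaglo et al. (2024). Głuch and Urbanke (2023) turned this into a complexity measure that enters a PAC-Bayes bound. For one input and one hidden layer they matched it, up to a factor of five, with the number of slope changes of the target. For deeper networks they gave an upper bound for periodic functions and left the rest open.

We ask what this complexity measures in a deep network. The difficulty lies in the lower bounds. A wide network represents the same function in many ways, with neurons that coincide, cancel or vanish, and any of these representations might carry most of the prior mass.

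A network with $L$ hidden layers of widths $d_1,\dots,d_L$ computes
$$
h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\varphi(z^l),\qquad f_\theta=z^{L+1}\in\mathbb R .
$$
Here $\varphi(t)=\max(t,\alpha t)$ with $\alpha\in[0,1)$. The case $\alpha=0$ is ReLU and the case $\alpha>0$ is *leaky*. Put $d_{\min}=\min_{1\le l\le L} d_l$. The prior $P$ is any nondegenerate Gaussian on the weights and biases.

Except in Example 4, the input distribution $\mathcal D_x$ has a density on $[0,1]^d$ bounded above and away from zero. We write $\|\cdot\|$ for the norm of $L^2(\mathcal D_x)$. The target $g$ is realizable, which means that $A_g=\{\theta:\|f_\theta-g\|=0\}$ is nonempty.

### 1.1 Bayes Complexity and Prediction

Following Głuch and Urbanke, the *sharp* and the *limiting* complexity are
$$
\chi^\#(g,\epsilon^2)=-\log P\big(\|f_\theta-g\|\le\epsilon\big),\qquad
\chi(g)=\lim_{\epsilon\to0}\frac{\chi^\#(g,\epsilon^2)}{\log(1/\epsilon)} .
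$$
The limit exists by Lemma 2 below.

Suppose that labels are $g(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $R_N$ be the expected excess log-loss of the Bayes predictor, summed over the first $N$ samples. The following relation is classical for analytic models (Watanabe, 2009). Our networks are not analytic, so Appendix A contains a proof.

**Lemma 1.** $R_N=\big(\chi(g)/2+o(1)\big)\log N$.

A lower bound on $\chi$ is therefore a lower bound on the actual loss of the learner.

### 1.2 Earlier Work

The number $\chi/2$ is Watanabe's learning coefficient. Its local version is used in practice to measure the complexity of trained networks (Lau et al., 2023). It is known for deep linear networks and for some shallow nonlinear ones (Aoyagi, 2024, 2025). Kurumadani (2026) gives upper bounds for shallow analytic networks. For deep ReLU networks, Nagayasu and Watanabe (2023) bound it from above by half the parameter count of a network that realizes the target. We know of no earlier converse for arbitrary targets.

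The closest result in spirit is that of Vaintrob and Hänni (2026). For mean-field networks on the Boolean cube, they show that a reduced entropy is small exactly when the target has a small approximating network. Jacot (2025) relates the weight norm of residual networks to circuit size, and Parkinson et al. (2024) separate depths two and three for norm-based learning. These quantities depend on the scale of the weights. The exponent $\chi$ does not, and is determined by the singularities of the parametrization.

## 2 Bayes Complexity and Circuit Size

**Contribution.** We identify the natural complexity measure that corresponds to $\chi$ at every depth and in every input dimension. We then determine how much depth helps for periodic functions, and show where the correspondence fails.

**Definition 1 (Circuit size).** A *circuit of depth $L$* consists of gates with levels in $\{1,\dots,L\}$. Each gate applies $[\cdot]_+$ to an affine function of $x$ and of the gates of lower level. The output is an affine function of $x$ and of all gates. We write $s_L(g)$ for the smallest number of gates in such a circuit for $g$.

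Since $\varphi(t)=\alpha t+(1-\alpha)[t]_+$, using $\varphi$ in the gates gives the same size. A *plateau* of $g$ is a nonempty open set on which $g$ is constant.

**Theorem 1.** Let $s=s_L(g)$.

(i) If $d_{\min}\ge s+d$, then
$$\chi(g)\le (s+1)\left(\tfrac s2+d+1\right).$$

(ii) If $\alpha>0$, then for every target
$$\chi(g)\ge\min\big\{s+d+1,\ \lfloor d_{\min}/14\rfloor\big\}.$$

(iii) If $g$ has no plateau, then for every $\alpha\in[0,1)$ and all widths
$$\chi(g)\ge\max\left\{\frac sL+1,\ \frac{\sqrt s}{4}\right\}.$$

**Discussion of Assumptions.** Adding a generic linear function to $g$ removes all plateaus and leaves $s_L(g)$ unchanged. Nevertheless, the assumption in (iii) cannot be dropped (Example 3). The linear and the quadratic order in $s$ are both attained (Example 2).

**Main message.** For all sufficiently wide leaky networks, and for every target,
$$
s+d+1\ \le\ \chi(g)\ \le\ (s+d+1)^2 .
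$$
Neither side grows with the width or has a factor depending on the depth. By Lemma 1, the asymptotic loss of the Bayesian learner is small if and only if the target has a small circuit. The same conclusion holds for ReLU when there is no plateau.

In particular, every superpolynomial separation in circuit size between two depths gives a separation in Bayesian learning, which no amount of width removes. For separations in size see Telgarsky (2016) and Safran (2026).

## 3 Models

### 3.1 Networks near a Fixed Parameter

**Definition 2 (Local complexity).** For $\theta^*\in A_g$, let $\chi(\theta^*)$ be the supremum of those $a$ for which $\|f_\theta-g\|^{-a}$ is integrable near $\theta^*$.

**Lemma 2.** The limit $\chi(g)$ exists and equals $\inf_{\theta^*\in A_g}\chi(\theta^*)$.

The proof is in Appendix A. When $\theta^*$ is fixed, $E_\epsilon$ denotes the set of $\theta$ in a small box around $\theta^*$ with $\|f_\theta-g\|\le\epsilon$. Constants in $\lesssim$ may depend on the architecture, $\alpha$, $\mathcal D_x$ and $\theta^*$, but not on $\epsilon$ or $\theta$. We use two consequences of the definitions throughout.

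- If $\operatorname{vol}(E_\epsilon)\lesssim\epsilon^a$, then $\chi(\theta^*)\ge a$.
- If $A_g$ contains a smooth submanifold of codimension $a$, then $\chi(g)\le a$, because $f_\theta$ is locally Lipschitz in $\theta$.

A *pattern* $\pi$ assigns a slope in $\{\alpha,1\}$ to every hidden neuron. The pattern of $\theta$ at $x$ assigns slope $1$ exactly to the neurons with positive preactivation. Replacing each activation by multiplication with its slope gives functions $f_\pi$, $z^l_\pi$, $h^l_\pi$ that are affine in $x$ and polynomial in $\theta$.

The backpropagation vectors are
$$
\delta_\pi^{L+1}=1,\qquad \delta_\pi^{l}=\operatorname{diag}(\pi^l)(W^{l+1})^{\top}\delta_\pi^{l+1}. \tag{1}
$$
With $\tilde h=(h,1)$, the chain rule gives
$$
\frac{\partial f_\pi}{\partial (W^{l+1},b^{l+1})}=\delta_\pi^{l+1}(\tilde h_\pi^l)^{\top},
\qquad |\nabla_xf_\pi|\lesssim|\delta_\pi^{l+1}| . \tag{2}
$$

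### 3.2 Circuits inside Networks

**Lemma 3.** Take a circuit of depth $L'\le L$ with $s$ gates, and suppose that $d_1,\dots,d_{L'}\ge s+d$. The first $L'$ layers can be set to compute its gates so that, for all nearby parameters:

- they compute a circuit with the same gates and levels, with perturbed coefficients;
- each preactivation of layer $L'+1$ is an affine function of $x$ and these gates;
- the map from $\theta$ to the coefficients of the gates and of these preactivations is a submersion.

*Proof.* Use $\varphi$ in the gates. In layer $l$ place the gates of level $l$. Also place one neuron for each input coordinate and each gate of lower level, carrying that quantity plus a constant that makes it strictly positive. Give the remaining neurons zero weights and bias $1$.

For nearby parameters, all neurons other than the gates still act as the identity. Hence $\tilde h^l=A_l(\theta)\,(1,x,\text{gates of level}\le l)$, where $A_l$ has full column rank and depends smoothly on the first $l$ layers. A neuron of layer $l+1$ with incoming weights and bias $\tilde w$ has coefficient vector $A_l^\top\tilde w$, which is surjective in $\tilde w$. The derivative of the coefficient map is thus block triangular with surjective diagonal blocks. ∎

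A circuit with $s$ gates has at most $\sum_{j=0}^s(d+1+j)$ coefficients, including those of the output. Fixing all of them defines a submanifold of $A_g$ of at most that codimension. This proves Theorem 1(i).

## 4 Why Complex Functions Are Expensive

### 4.1 One Layer at a Time

In smooth models the rank of the Fisher information is a lower bound on $\chi$. For ReLU networks at smooth parameters this rank is the functional dimension of Grigsby et al. (2022). We need a version that also holds at nonsmooth parameters.

Fix $\theta^*\in A_g$. Up to a null set, partition the cube into open polytopes $\rho$ on which every preactivation is affine and is either nowhere zero or identically zero. A *selection* assigns to each $\rho$ a pattern $\pi_\rho$. It must give slope $1$ to positive neurons and slope $\alpha$ to negative ones, and it may give either slope to identically zero ones.

For a selection, let $\Phi(\theta)$ list the coefficients of all the affine functions $f_{\pi_\rho}$. The *rank* of the selection is the rank of $D\Phi(\theta^*)$.

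**Lemma 4.** $\chi(\theta^*)$ is at least the smallest rank of a selection.

*Proof.* Fix a closed ball inside each $\rho$. For $\theta$ near $\theta^*$, every pattern that occurs on this ball is an allowed choice of $\pi_\rho$. There are finitely many patterns, so one of them occupies a fixed fraction of the ball. If $\theta\in E_\epsilon$, the coefficients of the corresponding affine function are within $O(\epsilon)$ of those of $g|_\rho$.

So $E_\epsilon$ is covered by the finitely many sets $\{|\Phi(\theta)-\Phi(\theta^*)|\lesssim\epsilon\}$. If a selection has rank $r$, then $r$ components of $\Phi$ extend to a coordinate system near $\theta^*$, and its set has volume $O(\epsilon^r)$. ∎

**Example 1 (One hidden layer).** Let $d=L=1$ and $\alpha=0$. Let $g=b+\sum_{i=1}^c v_i[x-t_i]_+$ with distinct $t_i\in(0,1)$, $v_i\ne0$ and $c\le d_1$.

Each $t_i$ is the kink of a neuron with nonzero outgoing weight. Its incoming weight and bias contribute a ramp and a step at $t_i$, and the output bias contributes a constant. So every selection has rank at least $2c+1$. Conversely, use $c$ neurons and switch off the others. Fixing $b$, the $c$ kink positions and the $c$ slope changes has codimension $2c+1$. Hence $\chi(g)=2c+1$, the upper end of the range obtained by Głuch and Urbanke in their parametrization.

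Let $r_l$ be the dimension of the span of the functions $1,h^l_1,\dots,h^l_{d_l}$ at $\theta^*$.

**Lemma 5.** If $g$ has no plateau, every selection has rank at least $\max_l r_l$.

*Proof.* Choose $r_l$ points in the polytopes at which the vectors $\tilde h^l$ are linearly independent. Since $\nabla g\ne0$ there, the corresponding vectors $\delta^{l+1}$ are nonzero by (2). The matrices $\delta^{l+1}(\tilde h^l)^\top$ at these points are then linearly independent. ∎

In layer $l$ we can keep $r_l-1$ neurons and express the others through them. Therefore
$$
s_L(g)\le\sum_{l=1}^L(r_l-1). \tag{3}
$$
Together with Lemmas 2, 4 and 5 this gives $\chi(g)\ge s/L+1$.

### 4.2 All Layers at Once

The constraints found in different layers need not be independent, so Lemma 5 cannot be summed over $l$. The next two lemmas remove the dependence on depth. Their proofs are in Appendix B.

Call a neuron *nonlinear* if its preactivation at $\theta^*$ takes both positive and negative values on the cube.

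**Lemma 6.** If $g$ has no plateau, every $\theta^*\in A_g$ has at most $15\chi(\theta^*)^2$ nonlinear neurons.

The idea is a dichotomy. A neuron that switches very close to an earlier kink has a constrained bias. The other neurons create new kinks, and these give a triangular matrix whose entries are quadratic in the Jacobian of the network.

The nonlinear neurons form a circuit for $g$, so Lemma 6 completes the proof of Theorem 1(iii).

**Lemma 7.** Let $\alpha>0$ and $\theta^*\in A_g$. Suppose that $1$, the input coordinates and all hidden neurons together span a space of dimension at least $R$, where $R$ is an integer with $14R\le d_{\min}$. Then $\chi(\theta^*)\ge R$.

Leaky neurons cannot be switched off. Either many of them switch on the inputs, which is expensive, or they pass every feature on to the output layer, where each feature costs one constraint.

To deduce Theorem 1(ii), go through the neurons layer by layer. Keep a neuron if it is not in the span of $1$, $x$ and the neurons kept so far. The kept neurons form a circuit for $g$ of depth $L$. The span in Lemma 7 therefore has dimension at least $s+d+1$.

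## 5 How Much Depth Helps

Let $d=1$. For a function with $\ell$ periods and $m$ slope changes per period, Głuch and Urbanke gave the upper bound $O(\ell+m)$ with three hidden layers. We now treat every depth, from both sides.

**Theorem 2.**

(i) Let $L\ge2$. If $g$ has $c$ linear pieces and no plateau, then for all widths and all $\alpha$,
$$\chi(g)\ge (c/3)^{1/(L-1)}.$$

(ii) Let $L\ge3$ and $\alpha=0$. Let $g(x)=p(\ell x)$, where $\ell\ge1$ is an integer and $p$ is continuous, piecewise linear and $1$-periodic, with $m\ge2$ slope changes per period. There is an absolute constant $C$ such that
$$\chi(g)\le CL\Big(m+(m\ell)^{1/(L-1)}\Big)\log^2(m\ell),$$
provided that $d_{\min}$ is at least the right-hand side.

The proof is in Appendix B. For a fixed shape without plateaus and a fixed $L\ge2$, wide networks therefore have
$$
\chi(g)=\ell^{\,1/(L-1)+o(1)}\qquad(\ell\to\infty).
$$
For $L=2$ the upper bound follows from Lemma 3, applied to a circuit whose gates all have level $1$.

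So the second hidden layer gains at most a constant factor, and the quadratic gain found by Głuch and Urbanke for $\ell\approx m$ is optimal. Every further layer lowers the exponent. At depth about $\log\ell$ the complexity is polylogarithmic in $\ell$.

The exponent differs from the two obvious guesses. The circuit size of a triangle wave has exponent $1/L$. Composing triangle waves through single-neuron bottlenecks gives exponent $1/\lceil L/2\rceil$. Our construction instead computes the binary digits of the position of $x$. Digits need only be approximately correct, so most weights remain free.

**Example 2 (Both orders in Theorem 1 occur).** For $d=L=1$ a circuit has $3s+2$ coefficients, so $\chi(g)\le3s+2$ in wide networks. For $L=2$, the triangle wave with $k^2$ pieces is a composition of two triangle waves with $k$ pieces. Hence $s\le2k$, whereas $\chi(g)\ge k^2/3\ge s^2/12$.

## 6 Why Plateaus Hide Computation

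A ReLU neuron that is switched off stays off under small perturbations. A part of the network whose only job is to switch other neurons off can therefore be free.

**Example 3 (Small complexity, no small circuit).** For $S\subseteq\{0,1\}^d$ let
$$
g_S(x)=\sum_{v\in S}\big[\tfrac14-|x-v|_1\big]_+ .
$$
Each $|x-v|_1$ is affine on the cube. Put $t(x)=\frac14-\sum_i\big([x_i]_+-2[x_i-\frac12]_+\big)$. This is $\frac14$ minus the $\ell_1$ distance to the nearest vertex, and
$$
g_S(x)=\Big[\,t(x)-\sum_{v\notin S}\big[\tfrac12-|x-v|_1\big]_+\Big]_+ .
$$
The identity survives small perturbations of all incoming and outgoing parameters of the neurons indexed by $v\notin S$. Indeed:

- within distance $\frac14$ of a vertex in $S$, these neurons are strictly off;
- within distance $\frac14$ of any other vertex, the outer preactivation equals $-\frac14$;
- everywhere else $t\le0$, and these neurons only decrease the outer preactivation.

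Take $\alpha=0$, $L=2$ and $d_1\ge2^d+2d$, and switch off unused neurons. Only the parameters that compute $t$ and the output must be fixed. Thus
$$\chi(g_S)\le2d^2+4d+3\qquad\text{for every }S.$$

On the other hand, the functions $g_S$ shatter the $2^d$ vertices. ReLU circuits with $s$ gates and $n$ coefficients have VC dimension $O(sn)$ (Bartlett et al., 2019), and here $n=O(s(s+d))$. So some $g_S$ needs $2^{\Omega(d)}$ gates at every depth. By Theorem 1, its complexity in wide networks becomes exponential as soon as we add a generic linear function or make the activation leaky.

**Example 4 (Boolean functions).** Let $\mathcal D_x$ be uniform on $\{0,1\}^d$ and let $g$ be nonconstant with values in $\{0,1\}$. Take $\alpha=0$, $L=3$ and $d_1\ge2^d$.

The first layer can produce a function $v$ that is negative where $g=1$ and larger than $2$ where $g=0$. Then $g=[1-[v]_+]_+$. With unused neurons switched off, every nearby network computes $a+a'g$, and the map $\theta\mapsto(a,a')$ is a submersion. So $\chi(g)\le2$ for every such $g$.

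For $\alpha>0$ and $d_{\min}\ge s_L(g)+2$, in contrast, (3) and Lemma 8 in Appendix B give $\chi(g)\ge s_L(g)/L+1$.

### 6.1 Summary

The limiting complexity of a deep network measures circuit size up to a polynomial, except when dead ReLU neurons can hide a computation. We have not determined whether the ReLU lower bound can be made linear in $s$ uniformly in the depth, or whether the logarithms in Theorem 2 are needed. All results concern the limit $\epsilon\to0$ for a fixed architecture. The sample size at which this limit becomes accurate may depend on the width.

## Appendix A. Localization and Prediction

### Proof of Lemma 2

Replacing the norm by an equivalent one changes no exponent, so we may take $\mathcal D_x$ uniform. Then $\theta\mapsto\|f_\theta-g\|^2$ is continuous and semialgebraic. Indeed, $f_\theta-g$ is affine on polytopes whose defining inequalities are polynomial in $\theta$. On each of finitely many semialgebraic sets of parameters, these polytopes have a fixed triangulation with vertices rational in $\theta$. For a finite input set, semialgebraicity is immediate.

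We use the theorem of Comte, Lion and Rolin (2000): where finite, the volumes in a semialgebraic family of sets are polynomials in globally subanalytic functions of the parameter and in their logarithms. For a single parameter $t$ tending to $0$ or to $\infty$, a positive finite volume is therefore asymptotic to $ct^a|\log t|^b$ for some constants $a,b$ and $c>0$.

Let $a<\inf\chi(\theta^*)$ be a positive rational. Then $\|f_\theta-g\|^{-a}$ is semialgebraic and locally integrable everywhere. Its integral over $|\theta|\le t$ is the volume under its graph, so it grows at most polynomially in $t$. Hence the function is integrable against $P$, and Markov's inequality gives $P(\|f_\theta-g\|\le\epsilon)\lesssim\epsilon^a$.

Conversely, for any $\theta^*\in A_g$ we have $\operatorname{vol}(E_\epsilon)\sim c\epsilon^a|\log\epsilon|^b$ for some $a,b,c$. All smaller exponents are then integrable, so $a\le\chi(\theta^*)$. The prior density is bounded below near $\theta^*$, which gives the other inequality. ∎

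### Proof of Lemma 1

Let $\Lambda_\theta$ be the likelihood ratio of $f_\theta$ to $g$ on $N$ samples, and let $Z=\int\Lambda_\theta\,dP$. The chain rule gives $R_N=-\mathbb E\log Z$. Restricting the integral to $\|f_\theta-g\|\le N^{-1/2}$ and applying Jensen's inequality gives
$$R_N\le\chi^\#(g,1/N)+1/(2\sigma^2).$$

For the lower bound fix $\gamma\in(0,\frac12)$, and let
$$\Theta=\{|\theta|\le\log N,\ \|f_\theta-g\|\ge N^{\gamma-1/2}\}.$$
The complement of $\Theta$ has prior mass $N^{-(1/2-\gamma)\chi(g)+o(1)}$. Since $\mathbb E\Lambda_\theta=1$, its contribution to $Z$ obeys a bound of the same form with probability $1-o(1)$.

On $\Theta$ the function $|f_\theta-g|$ is bounded by a power of $\log N$. So for large $N$,
$$
\mathbb E\Lambda_\theta^{1/2}=\Big(\mathbb E_xe^{-(f_\theta-g)^2/8\sigma^2}\Big)^N\le e^{-N^\gamma}.
$$
Take an $N^{-2}$-net of $\Theta$ of polynomial size. By Markov's inequality and a union bound, $\Lambda_\theta\le e^{-N^\gamma}$ on the net with probability $1-o(1)$. When all noise values are at most $\log N$ in magnitude, moving to the nearest net point changes $\log\Lambda_\theta$ by $o(1)$. Thus $\Theta$ contributes negligibly to $Z$.

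Finally $\mathbb E[\log Z]_+\le\mathbb EZ=1$. Hence $R_N\ge\big((\frac12-\gamma)\chi(g)-o(1)\big)\log N$, and we let $\gamma\to0$. ∎

## Appendix B. Omitted Proofs

We start with two facts used for both Lemma 6 and Lemma 7. Segments are parametrized by $[0,1]$.

**Fact 1 (Passing to segments).** Fix finitely many balls in the cube. For each $\epsilon$ we can choose one point in each ball such that, for at least half of $E_\epsilon$ by volume, $f_\theta-g$ is $O(\epsilon)$ at the chosen points and has $L^2$ norm $O(\epsilon)$ on each segment joining two of them.

*Proof.* Choose the points independently and uniformly. A convex combination of two of them has a density that is bounded uniformly in the coefficients. By Markov's inequality, each $\theta\in E_\epsilon$ satisfies the bounds with probability at least $\frac12$. Now apply Fubini's theorem. ∎

Order the hidden neurons by layer, and arbitrarily within a layer. Suppose that a segment, or a polygonal path with a fixed number of edges, is assigned to neuron $i$. Its *cut points* are the vertices of the path, the kinks of $g$ on it, and the points where a neuron preceding $i$ changes its slope in the pattern of $\theta$. Their number is bounded, and the preactivation $z_i$ is affine between consecutive ones.

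Call $i$ *attached at scale $\eta$* if $|z_i|\le\eta$ at some cut point.

**Fact 2 (Attached and unattached neurons).**

(a) In a bounded box, the parameters for which at least $a$ neurons are attached have volume $O(\eta^a)$.

(b) Suppose that $z_i$ takes both signs on its path and $i$ is not attached. Then $z_i$ has a zero at distance $\gtrsim\eta$ from the adjacent cut points, and its slope there has magnitude at least $2\eta$.

*Proof.* The cut points of $i$ depend only on the incoming weights and biases of preceding neurons. Given these and the incoming weights of $i$, attachment confines the bias of $i$ to a set of measure $O(\eta)$. For (a), integrate in reverse order and sum over the possible sets of neurons.

For (b), there are consecutive cut points at which $z_i$ has opposite signs and magnitude greater than $\eta$. Between them $z_i$ is affine with bounded slope. ∎

### Proof of Lemma 6

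**Choosing segments.** Let $n$ be the number of nonlinear neurons. For each of them take two small closed balls, on which its preactivation at $\theta^*$ is strictly positive and strictly negative, respectively. These signs persist near $\theta^*$.

The finitely many gradients of $g$ are nonzero. Choosing the centres generically and the radii small, we can therefore ensure that all slopes of $g$ along segments between the two balls are bounded away from zero. Fact 1 gives one such segment for each neuron. We bound the volume of the half of $E_\epsilon$ on which its error bounds hold.

Put $\eta=\epsilon^{1/7}$. Consider parameters with $a$ attached and $m=n-a$ unattached nonlinear neurons. By Fact 2(a) they have volume $O(\epsilon^{a/7})$. We show that they also have volume $O(\epsilon^{r/2})$, where $r=\lceil\sqrt{m/2}\,\rceil$. We may assume $m\ge1$.

**Polynomial constraints.** For an unattached neuron $i$, take the zero from Fact 2(b). On each side of it, and before the next cut point, choose an interval of length $\gtrsim\eta$ on which the whole pattern is constant. Call the two patterns $\pi_i^+$ and $\pi_i^-$. They agree on all neurons preceding $i$, and they differ at $i$.

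Along the segment of $i$, write $f_{\pi_i^\pm}=A_i^\pm(\theta)\,t+B_i^\pm(\theta)$. The $L^2$ error on each of the two intervals is $O(\epsilon)$. So $A_i^\pm$ and $B_i^\pm$ are within $O(\epsilon\eta^{-3/2})$ of the slope and intercept of a piece of $g$.

Let $\Psi$ list these $4m$ polynomials. There are boundedly many possibilities for the neurons, patterns and pieces involved, so we may fix them.

**A triangular matrix.** Fix $\theta$, and let the unattached neuron $j$ lie in layer $l$. Since $|A_j^\pm|\gtrsim1$, both vectors $\delta^{l+1}_{\pi_j^\pm}$ have norm $\gtrsim1$ by (2). Choose a unit vector $v_j$ whose inner products with both have magnitude $\gtrsim1$.

Define two unit directions in parameter space. The direction $u_j$ moves $b^{l+1}$ along $v_j$. The direction $w_j$ moves the outgoing weights of neuron $j$ along $v_j$.

For unattached $i$ and $j$, put $e_{ij}^\pm=\langle\delta^{l+1}_{\pi_i^\pm},v_j\rangle$. Let $q_{ij}^\pm$ be the slope of the output of neuron $j$ along the segment of $i$, under the pattern $\pi_i^\pm$. By (2),
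$$
\partial_{u_j}B_i^\pm=e_{ij}^\pm,\qquad \partial_{w_j}A_i^\pm=e_{ij}^\pm q_{ij}^\pm .
$$
Consider the $m\times m$ matrix
$$
M_{ij}=\partial_{u_j}B_i^-\,\partial_{w_j}A_i^+-\partial_{u_j}B_i^+\,\partial_{w_j}A_i^-
=e_{ij}^+e_{ij}^-\,(q_{ij}^+-q_{ij}^-).
$$
If $j$ precedes $i$, then $q_{ij}^+=q_{ij}^-$ and $M_{ij}=0$. On the diagonal, $|q_{ii}^+-q_{ii}^-|\ge2(1-\alpha)\eta$. Hence
$$
|\det M|\gtrsim\eta^m. \tag{4}
$$

**The Jacobian is large.** We claim that for small $\epsilon$ the matrix $D\Psi(\theta)$ has at least $r$ singular values that are at least $\eta^2$. The argument is a quantitative form of the bound on fooling sets by squared rank due to Dietzfelbinger et al. (1996).

Suppose the claim fails. Then $D\Psi=XY+O(\eta^2)$, where the product has inner dimension $r-1$. Let $X(F)$ be the row of $X$ that belongs to the polynomial $F$. The entries of $D\Psi$ are bounded, so
$$
M_{ij}=\big\langle X(B_i^-)\otimes X(A_i^+)-X(B_i^+)\otimes X(A_i^-),\ Yu_j\otimes Yw_j\big\rangle+O(\eta^2).
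$$
Thus $M$ is bounded and within $O(\eta^2)$ of a matrix of rank at most $(r-1)^2<m/2$. It follows that
$$|\det M|\lesssim\eta^{2(m-(r-1)^2)}\le\eta^{m+1},$$
which contradicts (4).

**The volume.** Some $r\times r$ minor of $D\Psi(\theta)$ therefore has magnitude $\gtrsim\eta^{2r}$. Fix which minor it is, and fix the parameters that do not index its columns. We obtain a polynomial map $\mathbb R^r\to\mathbb R^r$ of bounded degree. By Bézout's theorem, each value has boundedly many nonsingular preimages. The area formula bounds the volume by
$$
O\big((\epsilon\eta^{-3/2})^r\eta^{-2r}\big)=O(\epsilon^{r/2}).
$$
Summing over $a$, we find that $\chi(\theta^*)\ge\max\{a/7,\sqrt{m/8}\}$ for some $a+m=n$. Hence $n\le7\chi(\theta^*)+8\chi(\theta^*)^2$. Since $\chi(\theta^*)\ge1$ by Lemmas 4 and 5, the result follows. ∎

### A Volume Bound for Leaky Networks

For given inputs $x_1,x_2,\dots$, let $G_l(\theta)$ be the matrix with rows $\tilde h^l(x_j)^\top$.

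**Lemma 8.** Let $\alpha>0$ and $m<d_{\min}$. Fix a layer $l$, inputs $x_1,\dots,x_m$ in the cube and values $y_1,\dots,y_m$. Consider the parameters in a bounded box for which $|f_\theta(x_j)-y_j|\le\epsilon$ for all $j$, and $G_l$ has an $m\times m$ minor of magnitude at least $\Delta$. They have volume $O(\epsilon^m/\Delta)$, uniformly in the $x_j$ and $y_j$.

*Proof.* Fix the patterns at the $m$ inputs, and all parameters except $(W^{l+1},b^{l+1})$. The $j$-th output is then affine in the remaining parameters, with gradient $\delta_j\tilde h^l(x_j)^\top$. Here $\delta_j$ depends only on the pattern and on $W^{l+2},\dots,W^{L+1}$.

The distance of this gradient from the span of the previous ones is at least $|\delta_j|$ times the corresponding distance for $\tilde h^l(x_j)$. So the gradients span a parallelepiped of volume at least $\Delta\prod_j|\delta_j|$. The volume of the allowed $(W^{l+1},b^{l+1})$ is therefore
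$$
\lesssim\frac{\epsilon^m}{\Delta\prod_j|\delta_j|}\le\frac{\epsilon^m}{\Delta}\sum_j|\delta_j|^{-m}.
$$
If $W$ is uniform on a box and $u$ is a unit vector, then $W^\top u$ has a bounded density. When its dimension exceeds $m$, this gives $\int|W^\top u|^{-m}dW\lesssim1$. All slopes in (1) are at least $\alpha$. Integrating over $W^{l+2},\dots,W^{L+1}$ in this order shows that $|\delta_j|^{-m}$ is integrable. ∎

### Proof of Lemma 7

There are $R$ points at which $[G_0\ G_1\cdots G_L](\theta^*)$ has full row rank. For $x_1,\dots,x_R$ in small balls around them and $\theta$ near $\theta^*$, we thus have
$$
\max_l|c^\top G_l|\gtrsim|c|\qquad\text{for all }c\in\mathbb R^R. \tag{5}
$$
Choose the points by Fact 1, and join them by a polygonal path. On the relevant half of $E_\epsilon$ the error is $O(\epsilon)$ at the points. It is $O(\epsilon^{2/3})$ everywhere on the path, since it is Lipschitz and has $L^2$ norm $O(\epsilon)$ there. We show that each of the following two cases has volume $O(\epsilon^R)$.

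**Case 1.** *Every layer has $2R$ neurons each of which does not take both signs on $x_1,\dots,x_R$.*

Fix these neurons. For $0\le l<L$, let $V_l$ be the matrix whose columns are their incoming weights and biases in layer $l+1$. Let $O_l$ be a matrix with at most $R$ orthonormal rows that span the row space of $G_l$, chosen measurably from the first $l$ layers. Put
$$\kappa_l=\min_{|u|=1}|u^\top O_lV_l|.$$

Each column of $G_lV_l$, multiplied by $1$ or by $\alpha$, is a column of $G_{l+1}$. Since $G_l=G_lO_l^\top O_l$, we get $|c^\top G_{l+1}|\ge\alpha\kappa_l|c^\top G_l|$. The $\kappa_l$ are bounded above, so (5) gives
$$
|c^\top G_L|\gtrsim|c|\prod_{l=0}^{L-1}\kappa_l .
$$
The output weights and bias are therefore confined to volume $O(\epsilon^R\prod_l\kappa_l^{-R})$.

Now let $\theta$ be uniform on its box, and condition on the first $l$ layers. Then $O_lV_l$ has bounded density and bounded support. If $\kappa_l\le t$, one of its rows is within $\sqrt R\,t$ of the span of the others. This span has codimension at least $R+1$ in $\mathbb R^{2R}$, so the event has probability $O(t^{R+1})$. Hence $\kappa_l^{-R}$ has bounded conditional expectation. Integrating from the last layer to the first gives volume $O(\epsilon^R)$.

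**Case 2.** *Some layer $l$ has more than $12R$ neurons that take both signs on the path.*

Since $d_{\min}\ge14R$, this covers all remaining parameters. Assign the path to every neuron of this layer, and put $\eta=\epsilon^{1/6}$. By Fact 2(a), the parameters with at least $6R$ attached neurons have volume $O(\epsilon^R)$. Otherwise there are $m=6R$ neurons to which Fact 2(b) applies.

Put an equally spaced grid on each edge, with mesh a small constant multiple of $\eta$. For each of these neurons $i$, take the grid point closest to its zero and the two neighbouring grid points. No cut point of $i$ lies between them. The second difference over these three points is zero for the outputs of all preceding neurons. For the output of $i$ it has magnitude $\gtrsim\eta^2$.

These second differences form a triangular $m\times m$ matrix with determinant of magnitude $\gtrsim\eta^{2m}$. By multilinearity, there are $m$ grid points for which $G_l$ has a minor of that order of magnitude. There are $O(\eta^{-m})$ choices of these points. Lemma 8 bounds the total volume by
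$$
O\big(\eta^{-m}\,\epsilon^{2m/3}\,\eta^{-2m}\big)=O(\epsilon^{m/6})=O(\epsilon^R).\qquad∎
$$

### Proof of Theorem 2

**Lower bound.** Fix $\theta^*\in A_g$ and a selection of rank $D$. By Lemmas 2 and 4 it suffices to show that $c\le3D^{L-1}$.

Suppose that $z^l$ is affine on an interval and that layer $l$ has $K$ distinct kinks in it. The constant function and one neuron for each kink are linearly independent. By Lemma 5, $K+1\le r_l\le D$. Repeating this, we split $[0,1]$ into at most $D^{L-2}$ intervals on which $z^{L-1}$ is affine. We show that $g$ has at most $3D$ pieces on each of them.

Layer $L-1$ splits such an interval into $Q_0,\dots,Q_K$, with $K+1\le D$. Let $u_a$ be the derivative of the vector $h^{L-1}$ on $Q_a$. The differences $u_{a+1}-u_a$ are nonzero and have disjoint supports. So the $u_a$ are affinely independent, and they become linearly independent after omitting at most one of them.

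Suppose that $g$ has $c_a$ kinks inside $Q_a$. Each is a zero of a nonconstant affine preactivation $z^L_j$ with $W_j^{L+1}\ne0$. The corresponding coordinate of $\delta^L$ jumps at that point and nowhere else in $Q_a$. Hence the vectors $\delta^L$ on $Q_a$ span a space of dimension at least $c_a$.

The derivative of the slope of the network with respect to $W^L$ is $\delta^Lu_a^\top$. For linearly independent $u_a$ these matrices span a space of dimension at least $\sum c_a$, so this sum is at most $D$. The omitted interval also has $c_a\le D$, because its $u_a$ is nonzero. The number of pieces is thus at most $(K+1)+2D\le3D$.

**Upper bound.** We use the composition of triangle waves (Telgarsky, 2016) and the idea of bit extraction (Bartlett et al., 2019). They are arranged so that the output stays exactly equal to $g$ when most weights are perturbed.

*Step 1: blocks.* Put $k=\lceil(m\ell)^{1/(L-1)}\rceil$ and $q=\lceil k/m\rceil$. Then $mq\le k+m$ and $\ell/q\le k^{L-2}$.

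Subtract the minimum of $p$, and cut the line at minimum points into blocks of $q$ periods. Separate the even and the odd blocks. It suffices to compute, side by side, two functions of the form
$$
\sum_nG(y-2n).
$$
Here $y$ is affine in $x$ and takes values in $[0,2^{b+1}-1]$, for an integer $b\ge1$ with $2^b\le\ell/q+3$. The function $G$ is continuous, is supported on $[0,1]$ and has $K\le mq+1$ kinks.

Write $G(u)=\sum_{j=1}^Ka_j[u-t_j]_+$ with $t_j\in[0,1]$. Compact support gives $\sum a_j=\sum a_jt_j=0$. So the function
$$
\Gamma(U,S)=\sum_{j=1}^K a_j[U-t_jS]_+
$$
satisfies $\Gamma(u,1)=\Gamma(-u,-1)=G(u)$. Moreover, for either choice of sign,
$$
\Gamma(U,S)=0\quad\text{if}\quad\pm U\ge\max(\pm S,0). \tag{6}
$$

*Step 2: digits, in layers $1$ to $L-2$.* Define the enlarged blocks $I_n=[2n-\frac38,\,2n+\frac{11}8]$. For $0\le i<b$, let $v_i(y)$ equal the $i$-th binary digit $n_i$ of $n$ on $I_n$, and interpolate linearly in between. This is a clipped triangle wave. Let $w(y)$ be the triangle wave with extreme values $(-1)^n$ at the points $2n+\frac32$.

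On the range of $y$, each of the underlying triangle waves meets at most $2^b+2\le(4k)^{L-2}$ linear pieces. Up to affine maps, it is the restriction of a composition of $L-2$ triangle waves with $4k$ pieces each. The clipping can be absorbed into the last factor. So all the $v_i$ and $w$ are computed by one circuit of depth $L-2$ with $s_0=O(bLk)$ gates. Embed it by Lemma 3.

*Step 3: exact coordinates, in layer $L-1$.* On $I_n$ we want
$$
S=(-1)^n,\qquad U_0=(-1)^n(y-2n).
$$
Both are linear combinations of $O(b)$ products $e\lambda$, where $e\in\{1,n_i,n_0n_i\}$ and $\lambda\in\{1,y\}$. For these three kinds of $e$ take, respectively,
$$v=1,\qquad v=2v_i-1,\qquad v=2v_0+2v_i-3 .$$
On $I_n$ we have $v\ge1$ if $e=1$ and $v\le-1$ if $e=0$. For $M>2\max|\lambda|$ this gives
$$
[Mv+\lambda]_+-[Mv]_+=e\lambda\qquad\text{on every }I_n. \tag{7}
$$
Elsewhere the left-hand side has magnitude at most $|\lambda|$. Define $S$ and $U_0$ for all $y$ by using one such pair of neurons for each product.

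With two further neurons and a large constant $M'$, put
$$
U=U_0+M'\Big(\big[w-\tfrac34\big]_+-\big[-w-\tfrac34\big]_+\Big).
$$

*Step 4: the output.* Layer $L$ and the output compute $\Gamma(U,S)$. Unused neurons in the last two hidden layers get zero weights and negative biases. We check three kinds of points.

- On the block $[2n,2n+1]$ we have $|w|\le\frac12$. So $U=U_0$, and the output is $G(y-2n)$.
- In the gap $[2n+1,2n+2]$ we have $(-1)^nw\ge\frac12$, hence $(-1)^nU\ge(-1)^nU_0$. On the part inside $I_n$, $(-1)^nS=1$ and $(-1)^nU_0\ge1$. On the part inside $I_{n+1}$, $(-1)^nS=-1$ and $(-1)^nU_0\ge0$. The output is zero by (6).
- On the rest of the gap, $(-1)^nw\ge\frac78$. Since $S$ and $U_0$ are bounded, a large $M'$ makes $(-1)^nU\ge|S|+1$. Again the output is zero by (6).

So the network computes $g$.

*Step 5: the codimension.* Impose the following conditions on nearby parameters.

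1. The preactivations of each pair in (7) differ by exactly $\lambda$.
2. The used neurons of layer $L$ and the output keep their biases, and their weights from used neurons.

By Lemma 3, condition 1 consists of $O(bs_0)$ independent smooth equations. Condition 2 fixes $O(bK)$ further coordinates.

On the resulting submanifold, each occurrence of $v$ or $\pm w$ is replaced by a uniformly close function, with the same replacement in both neurons of a pair. Equation (7) remains exact, and the inequalities on $w$ used in Step 4 have a margin. The network therefore still computes $g$ exactly. We conclude that
$$
\chi(g)=O(bs_0+bK)=O\big(L(m+k)\log^2(m\ell)\big).
$$
The construction needs widths $O(s_0+b+K)$, which is within the stated bound. ∎
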